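# Deconfounding Multiple Causes Without Recovering the Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Blei identify the joint effect of multiple causes when a latent confounder is a piecewise constant function of the causes and the mean outcome is separable in the two. We remove the requirement that the causes determine the confounder, and we find the exact price: separability of a few more moments. In an exponential-family factor model, the confounder may have any bounded distribution and the effect may be any measurable function of all the causes. The effect is identified from $2q+1$ moments, where $q$ is the multiplicity of the complex zeros of the density of the causes. Generically this means three moments. For generic outcomes, three moments also suffice when the causes and the confounder interact multiplicatively. With a discrete confounder that the causes narrow down to $s$ candidates, $2s-1$ moments suffice; the case $s=1$ is the theorem of Wang and Blei. Both moment counts are sharp.

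## 1 Introduction

A retailer advertises on $m$ channels. For each customer, she records the number of advertisements shown on each channel, $A=(A_1,\dots,A_m)$, and the amount spent, $Y$. She wants to know $\mathbb E[Y(a)]$, the average spending if every customer received the schedule $a$. Comparing customers will mislead her. Those who are already interested in her products see more advertisements and also spend more, and their interest is not in her records.

The deconfounder of Wang and Blei (2019) suggests fitting a factor model to the causes and adjusting for its latent variable $Z$. Their main identification result (their Theorem 6) recovers the average effect of all the causes under three conditions. The variable $Z$ is *consistent*, meaning that it is a function of $A$. That function is piecewise constant. And the mean outcome is *separable*, $\mathbb E[Y(a)\mid Z=z]=f(a)+g(z)$, with $f$ continuously differentiable.

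The retailer cannot use this theorem. Interest varies continuously, and a few noisy counts do not reveal it. Nor can she simply drop consistency, because the effect is then not identified (D'Amour, 2019).

We show what she can assume in its place. Separability says that the causes move the mean outcome equally at every level of the confounder. Suppose they also leave its variance and third central moment unchanged at every level. Then any dependence of the *observed* variance and skewness on $A$ is due to confounding. For most bounded factor models, this dependence determines the confounding bias.

Call an outcome *separable of order $r$* if such a restriction holds for its first $r$ moments. The table summarizes the results.

| | Confounder | Do the causes determine it? | Effect $f$ | Order of separability |
|---|---|---|---|---|
| Wang and Blei | countable | yes | $C^1$ | $1$ |
| Theorem 1 | any bounded law, in an exponential-family factor model | no | arbitrary | $2q+1$; generically $3$ |
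| Theorem 2 | same | no | arbitrary, with a multiplicative interaction | $3$, for generic outcomes |
| Theorem 3 | countable, any assignment model | up to $s$ candidates | $C^1$ | $2s-1$ |

Theorem 4 shows that none of these orders can be lowered.

**Related work.** Three lines of research are closest to ours.

*Limits of the deconfounder.* D'Amour (2019) shows that knowing the factor model does not identify the effects. Ogburn et al. (2020) show that conditional independence of the causes does not imply ignorability. Grimmer et al. (2023) and Adams and Hansen (2025) study regimes in which a growing number of causes recovers $Z$. Zheng et al. (2021) give sensitivity bounds. We keep $m$ fixed and obtain point identification although $Z$ stays uncertain.

*Identification without consistency.* Imai and Jiang (2019) discuss a parametric additive outcome model, and Kong et al. (2022) treat a parametric model for binary outcomes. Wang and Blei (2021) use some causes as proxies. Miao et al. (2023) use auxiliary variables, or assume that many causes have no effect. Saha et al. (2026) treat a finitely valued confounder by tensor decomposition. Burauel et al. (2024) assume piecewise affine images of a Gaussian mixture. Theorems 1 and 2 allow a continuous confounder and an arbitrary effect of all the causes together, with no auxiliary variable. In exchange they restrict the assignment family and some higher moments, so their assumptions are not nested with these.

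*Higher moments and shift restrictions.* It is an old idea that higher moments can replace instruments. See Lewbel (1997) and Hoyer et al. (2008) for linear models, and Chen et al. (2008) for a misclassified binary regressor. Janzing et al. (2009) use additive noise to detect a confounder. Kitamura and Laage (2018) identify finite mixtures of regressions with independent errors and non-parallel regression functions; separability is the parallel case. Our tools are classical: a theorem of Krein (1947), the two-point interpolation theorem of Pólya (1931), and Padé approximation.

**This paper.** Section 2 sets up the problem and explains the strategy. Section 3 states the results, and Section 4 discusses what remains open. Full proofs are in the appendix.

## 2 Multiple causal inference with an uncertain confounder

### 2.1 Ignorability and separability

A *model* specifies the law $\pi$ of $Z$, the law of $A\in\mathcal A\subset\mathbb R^m$ given $Z$, and the law of each real potential outcome $Y(a)$ given $Z$. The first two form the *assignment model*.

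Throughout, $Y=Y(A)$ and the causes are ignorable given $Z$: the law of $Y$ given $A=a,Z=z$ is the law of $Y(a)$ given $Z=z$. The proof of Wang and Blei's theorem starts from this ignorability. In view of Ogburn et al. (2020), we assume it directly. With observed covariates, one can impose the assumptions and apply the results at each covariate value, then average.

**Definition 1 (Separability of order $r$).** The outcome is separable of order $r$ if $\mathbb E|Y(a)|^r<\infty$ for every $a$, and there are measurable functions $f,g_1,\dots,g_r$ such that
$$
\mathbb E\big[(Y(a)-f(a))^k\mid Z=z\big]=g_k(z)\qquad\text{for all } a,z \text{ and } k=1,\dots,r.
$$
Order $\infty$ means that this holds for every $r$ with the same $f$.

Order one is the separability of Wang and Blei. At every order, the average causal effect is $\mathbb E[Y(a)]-\mathbb E[Y(a')]=f(a)-f(a')$.

Two models are *$r$-equivalent* if they give the same law of $A$ and the same $\mathbb E[Y^k\mid A]$ for all integers $k\le r$. Models with the same law of $(A,Y)$ are $r$-equivalent. "Almost every $a$" refers to the law of $A$.

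### 2.2 The identification strategy

Let $b_k(a)=\mathbb E[g_k(Z)\mid A=a]$ and $b_0=1$. Then $\mathbb E[Y\mid A=a]=f(a)+b_1(a)$, and so
$$
\mathbb E[Y(a)]=\mathbb E[Y\mid A=a]-\big(b_1(a)-\mathbb E[b_1(A)]\big). \tag{1}
$$
It is therefore enough to find the confounding bias $b_1$, or equivalently $f$, up to a constant.

The function $f$ cancels from the conditional variance and third central moment of $Y$ given $A$, which are
$$
\kappa_2=b_2-b_1^2,\qquad \kappa_3=b_3-3b_1b_2+2b_1^3. \tag{2}
$$
These are two equations in three unknown functions. But Bayes' rule gives the unknowns a common denominator: $b_k=L_k/L$, where $L$ is the density of the causes. Clearing it gives
$$
N_2:=LL_2-L_1^2=L^2\kappa_2,\qquad N_3:=L^2L_3-3LL_1L_2+2L_1^3=L^3\kappa_3. \tag{3}
$$

In the factor models below, all these functions extend to complex $a$. At a complex zero of $L$, the nuisance terms vanish, leaving $N_2=-L_1^2$ and $N_3=2L_1^3$. The data thus determine $L_1$ at every zero of $L$. If the zeros are simple, two candidates for $b_1$ differ by a function without poles. A Liouville-type theorem then shows that the difference is constant.

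For higher orders we use a generating series. Take two $r$-equivalent models, both separable of order $r$. Mark the second with tildes and put $h=f-\tilde f$. Since $Y-\tilde f=(Y-f)+h$, for almost every $a$ we have
$$
\sum_{k\le r}\tilde b_k(a)\frac{t^k}{k!}\;\equiv\; e^{h(a)t}\sum_{k\le r}b_k(a)\frac{t^k}{k!}\pmod{t^{r+1}}. \tag{4}
$$
The question is when (4) forces $h$ to be constant.

### 2.3 Questions a reader may ask

*How strong is separability of order three?* It is weaker than an additive error with a finite third moment that is independent of the causes given $Z$. The variance and skewness may depend on $Z$ in any way, and higher moments may depend on the causes too. The real-valued genetics simulation of Wang and Blei is separable of every order. The assumption does not suit binary outcomes, whose variance is tied to their mean.

*Is there a conflict with D'Amour's counterexamples?* No. His linear Gaussian example has an unbounded confounder, and his other constructions do not preserve higher-order separability. Theorem 4 confirms that both restrictions matter.

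*Where do multiple causes help?* They are the reason to hope that the latent variable of a factor model makes the causes ignorable. Given ignorability, Theorems 1–3 hold for every $m$. For binary causes, the number of causes enters the identification argument itself (Proposition 2).

## 3 Theory

We first describe the factor models and state three lemmas. We then give the identification results and show that they are sharp.

### 3.1 Factor models and their zeros

**Definition 2 (Bounded factor model).** Given $Z=z\in\mathbb R^m$, the causes are independent, and $A_j$ has density $\exp\{a_jz_j-\psi_j(z_j)\}$ with respect to a known measure $\rho_j$. The support of each $\rho_j$ either has a finite accumulation point or contains all nonnegative integers. The prior $\pi$ is unknown and has compact support in the interior of the natural parameter space.

This covers Gaussian, Poisson and gamma causes. The prior may lie on a linear subspace, a curved surface or a finite set, or it may be full-dimensional. So neither the number of factors nor the loadings need to be known. In the Gaussian case the noise covariance $\Sigma$ may also be unknown, because $\log\mathbb E[e^{v\cdot A}]=v^\top\Sigma v/2+O(|v|)$ determines it.

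Write $\psi(z)=\sum_j\psi_j(z_j)$ and $\rho=\bigotimes_j\rho_j$. For $\pi$-integrable $u$, define the entire function
$$
L[u](a)=\int u(z)\,e^{a\cdot z-\psi(z)}\,\pi(dz),\qquad a\in\mathbb C^m.
$$
Then $L=L[1]$ is the density of $A$ with respect to $\rho$, and it is positive on $\mathbb R^m$. Also $b_k=L_k/L$, where $L_k=L[g_k]$ and $L_0=L$.

These functions belong to the class $\mathcal L_m$ of Laplace transforms of compactly supported finite signed measures on $\mathbb R^m$. The class is closed under sums and products. If $F\in\mathcal L_m$ and $v\in\mathbb R^m$, then $\tau\mapsto F(\tau v)$ is in $\mathcal L_1$.

**Definition 3 (Multiplicity).** The multiplicity $q$ of a bounded factor model is the least nonnegative integer with the following property: for a dense set of $v\in\mathbb R^m$, every complex zero of $\tau\mapsto L(\tau v)$ has order at most $q$. If there is no such integer, $q=\infty$.

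The first lemma lets us pass from observed causes to complex ones and back.

**Lemma 1 (Rigidity of transforms).**

1. If $F\in\mathcal L_m$ vanishes $\rho$-almost everywhere, it vanishes on $\mathbb C^m$.
2. Let $F,G\in\mathcal L_1$ with $F\not\equiv0$. If $G/F$ is entire and bounded on $\mathbb R$, it is constant.

By the first part, $q$ is determined by the law of the causes. The next two lemmas concern equation (4).

**Lemma 2 (A shift has no poles).** Let $h,b_k,\tilde b_k$ be meromorphic near $\tau_0\in\mathbb C$, with $b_0=\tilde b_0=1$. Suppose they satisfy (4) with $r=2d+1$, and that every $b_k$ and $\tilde b_k$ has a pole of order at most $d$ at $\tau_0$. Then $h$ has no pole at $\tau_0$.

**Lemma 3 (Two subspaces admit finitely many shifts).** Let $E,\tilde E$ be subspaces of $\mathbb R[t]/(t^n)$ with $\dim E+\dim\tilde E\le n$. Only finitely many $h\in\mathbb R$ admit some $\Phi\in E$ with $\Phi(0)\neq0$ and $e^{ht}\Phi\in\tilde E$.

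Multiple zeros are exceptional.

**Proposition 1 (Zeros are generically simple).**

1. Fix a compact set in the interior of the natural parameter space. The priors on it with $q\le1$ contain a dense $G_\delta$ set in total variation.
2. Suppose $A\mid Z\sim\mathcal N(Z,I)$ and $Z$ is uniform on $[-R,R]^m$. Then $q\le2$ for every $R>0$, and $q\le1$ for all but countably many $R$.

### 3.2 Causal identification without consistency

We begin with the effect of all the causes under a confounder that may be continuous.

**Theorem 1 (Identification under a bounded confounder).** *Consider a bounded factor model of multiplicity $q$. Let its outcome be separable of order $r\ge2q+1$, with $g_1$ bounded. Then every $r$-equivalent bounded factor model that is separable of order $r$, with $\tilde g_1$ bounded, gives the same $\mathbb E[Y(a)]$ for almost every $a$.*

*In particular, order three suffices when $q\le1$, and order $\infty$ suffices for every bounded factor model.*

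*Proof sketch.* Lemma 1 extends (4) to complex lines. Lemma 2 shows that $h$ has no poles on them. It is bounded at real points, so it is constant by Lemma 1. The full proof is in Appendix E. ∎

Theorem 1 drops consistency, piecewise constancy and smoothness. Overlap holds for the whole vector of causes, and every cause may affect the outcome through interactions of any order. The bound on $g_1$ is automatic if the outcome is bounded or if $g_1$ is continuous.

We next let the effect of the causes depend on the confounder. Call an outcome *scale-separable* if $\mathbb E|Y(a)|^3<\infty$ and, for some measurable $f$ and $\sigma>0$,
$$
\mathbb E\left[\left(\frac{Y(a)-f(a)}{\sigma(a)}\right)^{k}\,\middle|\, Z=z\right]=g_k(z),\qquad k=1,2,3,
$$
where $g_1,g_2$ are bounded and $\inf(g_2-g_1^2)>0$. The mean $f(a)+\sigma(a)g_1(z)$ need not be separable. Define $N_2,N_3$ from $L,L_1,L_2,L_3$ as in (3).

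**Theorem 2 (Identification with a multiplicative interaction).** *Consider any bounded factor model with a scale-separable outcome. Assume:*

*(C) For a dense set of $v\in\mathbb R^m$, the functions $N_2(\tau v)$ and $N_3(\tau v)$ have no common zero $\tau\in\mathbb C$.*

*Then every $3$-equivalent bounded factor model with a scale-separable outcome gives the same $\mathbb E[Y(a)]$ for almost every $a$.*

*Moreover, (C) is generic for every prior. For each $g_1$ outside a countable union of closed hyperplanes of $L^\infty(\pi)$, and each admissible $g_2$, it holds for every $g_3$ outside a countable union of closed affine hyperplanes of $L^1(\pi)$.*

*Proof sketch.* Condition (C) shows that the squared ratio of the two scale functions has no poles, so it is constant. It then does the same for the difference of the two biases. The full proof is in Appendix F. ∎

The competing model need not satisfy (C), and the multiplicity plays no role.

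We now return to the discrete setting of Wang and Blei and drop the exponential family. A model has *ambiguity at most $s$* if $Z$ takes countably many values and, for almost every $a$, at most $s$ of them have positive posterior probability. A consistent, piecewise constant substitute confounder has $s=1$. Any model with $K$ latent classes has ambiguity at most $K$.

**Theorem 3 (Identification under a discrete confounder).** *Let $\mathcal A$ be open and connected. Let $A$ have a Lebesgue density and give positive probability to every nonempty open subset of $\mathcal A$. Consider two models of ambiguity at most $s$, each separable of order $2s-1$ with a continuously differentiable effect function. If they are $(2s-1)$-equivalent, they give the same $\mathbb E[Y(a)]$ for every $a\in\mathcal A$.*

*Proof sketch.* By (4) and Lemma 3, $h$ takes countably many values outside a null set. So its gradient vanishes. The full proof is in Appendix G. ∎

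The two assignment models may differ, and neither has to be identifiable. At $s=1$, the theorem says that any smooth separable fit of the observed regression recovers the average causal effect. This is Theorem 6 of Wang and Blei. Our support condition makes explicit what their proof uses when it integrates a gradient from $a$ to $a'$.

The next result shows that the moment counts are exact, even for an analyst who knows the assignment model and the whole law of $(A,Y)$.

**Theorem 4 (Fewer moments do not suffice).** *In each case below, there are two models with the stated assignment model and the same law of $(A,Y)$. Both have outcomes in $[-1,1]$ and are separable of the stated order with smooth $f$. All causal effects vanish in the first model, whereas $\mathbb E[Y(a)]$ is not almost everywhere constant in the second.*

1. *Order $2$, for every bounded factor model whose prior is not a point mass.*
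2. *Order $2d$, for every $d,m\ge1$ and a Gaussian bounded factor model with multiplicity $d$ and $d+1$ classes.*
3. *Any finite order, for $Z\sim\mathcal N(0,I)$ and $A\mid Z\sim\mathcal N(Z,I)$.*

*Proof sketch.* The Padé approximant of the exponential solves (4) through order $2d$ with nonconstant $h$. Polynomial densities turn matching moments into matching laws. The full proof is in Appendix H. ∎

Part 1 shows that order two is never enough. Part 2 shows that $2q+1$ and $2s-1$ cannot be reduced. Part 3 shows that the bound on $Z$ cannot simply be deleted.

Finally, binary causes fall outside Theorems 1–3. For them, equation (2) gives a formula.

**Proposition 2 (A formula for finitely many classes).** *Let $Z\in\{1,\dots,K\}$, let the assignment model be known, and put $w_z(a)=P(Z=z\mid A=a)$. Suppose the outcome is separable of order three, and no nonzero polynomial of degree at most three vanishes almost surely at $(w_1(A),\dots,w_{K-1}(A))$. Then $\kappa_3$ is a unique polynomial of degree at most three in these weights. If $\beta_z$ is its coefficient on $w_z^3$, then for almost every $a$,*
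$$
\mathbb E[Y(a)]=\mathbb E[Y\mid A=a]-\sum_{z<K}\sqrt[3]{\beta_z/2}\;\big(w_z(a)-\pi_z\big).
$$
*For $m$ conditionally independent binary causes, the condition holds for almost all assignment parameters if and only if $2^m\ge\binom{K+2}{3}$.*

The binary assignment model is itself generically identified, up to labels, when $m\ge2\lceil\log_2K\rceil+1$ (Allman et al., 2009). So about $3\log_2K$ binary causes generically identify an arbitrary effect function.

## 4 Discussion

Identifying the effect of all the causes does not require recovering the confounder. With a discrete confounder, each additional candidate costs two moments of separability. With a bounded confounder in an exponential-family factor model, three moments generically suffice, whatever its dimension.

These are identification results, and we prove nothing about estimation. Theorems 1 and 2 use analytic continuation, which can be badly conditioned. What are the best rates for estimating the bias?

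Theorem 4 rules out the Gaussian prior. Which unbounded priors still permit identification?

Theorem 2 allows one multiplicative interaction between the causes and the confounder. Do finitely many moments allow several?

# Appendix

## A Proof of Lemma 1

*Part 1.* By continuity, $F$ vanishes on the product of the supports of the $\rho_j$. Fix all coordinates but the $j$th at real values. The result is the Laplace transform of a compactly supported signed measure on $\mathbb R$.

Such a transform vanishes identically if it vanishes on the support of $\rho_j$. When the support has an accumulation point, this is the identity theorem. When it contains the nonnegative integers, the measure annihilates all polynomials in $e^z$, and so is zero by the Weierstrass approximation theorem. Treating one coordinate at a time gives $F=0$ on $\mathbb R^m$, and hence on $\mathbb C^m$.

*Part 2.* A function has *bounded type* in a half-plane if it is a ratio of two bounded holomorphic functions there. We use two classical facts.

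- If an entire function $H\not\equiv0$ has bounded type in both $\operatorname{Re}\tau>0$ and $\operatorname{Re}\tau<0$, then it has exponential type. Its type is the larger of the two numbers $\limsup_{x\to\infty}x^{-1}\log|H(\pm x)|$. This is Krein's theorem, rotated by a right angle (Krein, 1947; Rosenblum and Rovnyak, 1994, Chapter 6).
- An entire function of exponential type zero that is bounded on a line is constant (Boas, 1954, Chapter 6).

Let the measures defining $F$ and $G$ be supported in $[-R,R]$. Then $e^{-R\tau}F$ and $e^{-R\tau}G$ are bounded in the right half-plane, and $e^{R\tau}F$ and $e^{R\tau}G$ are bounded in the left. So $H=G/F$ has bounded type in both. If $H\not\equiv0$, its boundedness on $\mathbb R$ makes its type zero. By the second fact it is constant. ∎

## B Proof of Lemma 2

Suppose $h$ has a pole at $\tau_0$. For $\tau$ in a punctured neighborhood, substitute $t=y/h(\tau)$ in (4). This gives
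$$
\sum_{k\le2d+1}\tilde\alpha_ky^k\equiv e^y\sum_{k\le2d+1}\alpha_ky^k\pmod{y^{2d+2}},\qquad \alpha_k=\frac{b_k}{k!\,h^k},\quad\tilde\alpha_k=\frac{\tilde b_k}{k!\,h^k}.
$$
For $k>d$, the pole of $h^k$ has order greater than $d$. So $\alpha_k$ and $\tilde\alpha_k$ tend to zero as $\tau\to\tau_0$.

Divide all the coefficients by their largest modulus, which is at least $\alpha_0=1$. Pass to a convergent subsequence as $\tau\to\tau_0$. The limits are polynomials $P,Q$ of degree at most $d$, not both zero, with $Q\equiv e^yP\pmod{y^{2d+2}}$.

The function $e^yP-Q$ is annihilated by $\partial_y^{d+1}(\partial_y-1)^{d+1}$, an operator of order $2d+2$. Its derivatives of orders $0,\dots,2d+1$ vanish at zero. So $e^yP=Q$ identically. Since $e^y$ is not rational, $P=Q=0$, a contradiction. ∎

## C Proof of Lemma 3

Assume that at least one such $h$ exists.

*Truncation.* For $1\le k\le n$, let $E_k,\tilde E_k$ be the images of the two subspaces modulo $t^k$. Put $D(k)=\dim E_k+\dim\tilde E_k-k$. Then $D(1)=1$, $D(n)\le0$, and $D(k+1)\ge D(k)-1$. So there is a first $\ell$ with $D(\ell)=0$, and $D(k)\ge0$ for all $k\le\ell$.

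Choose echelon bases $\Phi_i=t^i+O(t^{i+1})$, $i\in I$, of $E_\ell$, and $\Psi_j=t^j+O(t^{j+1})$, $j\in J$, of $\tilde E_\ell$. Let $n_k=\mathbf 1\{k\in I\}+\mathbf 1\{k\in J\}$. Then $|I|+|J|=\ell$, and
$$
n_0+\dots+n_{k-1}=D(k)+k\ge k\qquad(1\le k\le\ell). \tag{5}
$$

*A determinant.* Let $\Delta(h)$ be the determinant of the $\ell$ vectors $e^{ht}\Phi_i$ and $\Psi_j$ in $\mathbb R[t]/(t^\ell)$. It is a polynomial in $h$. It vanishes at every $h$ described in the lemma, because an element with $\Phi(0)\ne0$ stays nonzero after truncation. It remains to show $\Delta\not\equiv0$.

Apply the invertible substitution $t\mapsto t/h$, and multiply the vectors by $h^i$ and $h^j$ respectively. As $h\to\infty$, they converge to $t^ie^t$ and $t^j$. It suffices to prove that these limits are linearly independent.

*Interpolation.* Identify $u\in\mathbb R[t]/(t^\ell)$ with the functional $p\mapsto(u(d/dx)p)(0)$ on polynomials of degree less than $\ell$. The limits become the functionals $p^{(i)}(1)$ for $i\in I$ and $p^{(j)}(0)$ for $j\in J$. Their independence under (5) is Pólya's theorem, and we recall its proof.

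Suppose they all vanish at a nonzero $p$ of degree $d<\ell$. For $k\le d$, let $c_k$ be the number of distinct zeros of $p^{(k)}$ in $[0,1]$. Then $c_0\ge n_0$. Rolle's theorem supplies interior zeros, so $c_k\ge c_{k-1}-1+n_k$. By (5), $c_d\ge n_0+\dots+n_d-d\ge1$. But $p^{(d)}$ is a nonzero constant, a contradiction. ∎

## D Proof of Proposition 1

*Part 1.* Fix a countable dense set $V\subset\mathbb R^m$. For $v\in V$ and an integer $n$, consider the condition
$$
|L(\tau v)|+|\partial_\tau L(\tau v)|>0\quad\text{for all }|\tau|\le n.
$$
It is open in $\pi$. The intersection over $v$ and $n$ is a $G_\delta$ set on which $q\le1$.

For density, take any $\pi$ and any point $z_0$ of the compact set. Consider the prior $(1-\varepsilon)\pi+\varepsilon\delta_{z_0}$ with $0<\varepsilon<1$. Up to a nonvanishing factor, its transform on the line through $v$ is
$$
(1-\varepsilon)F_v(\tau)+\varepsilon,\qquad F_v(\tau)=L(\tau v)\,e^{\psi(z_0)-\tau v\cdot z_0}.
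$$
If $F_v$ is constant, it is positive and there are no zeros. Otherwise a multiple zero requires $-\varepsilon/(1-\varepsilon)$ to be a critical value of $F_v$, and there are only countably many of these. So all but countably many $\varepsilon$ give simple zeros for every $v\in V$.

*Part 2.* Take each $\rho_j$ to be standard Gaussian. Then $L(a)$ is proportional to $\prod_j\ell(a_j)$, where $\ell(y)=\int_{-R}^Re^{yz-z^2/2}\,dz$. We have
$$
\big(e^{-y^2/2}\ell(y)\big)'=-2e^{-(y^2+R^2)/2}\sinh(Ry).
$$
The right side has only simple zeros, at $y=i\pi k/R$ for integers $k$. So the zeros of $\ell$ have order at most two, and a double zero requires
$$
\int_{-R}^R\cos(\pi kz/R)\,e^{-z^2/2}\,dz=0
$$
for some $k$. For fixed $k$, this integral is real analytic in $R>0$ and has a positive limit as $R\to\infty$. So it vanishes for at most countably many $R$.

Finally, for Lebesgue-almost every $v$, no ratio $v_i/v_j$ with $i\ne j$ is a ratio of two zeros of $\ell$. For such $v$, no two of the factors $\ell(\tau v_j)$ share a zero. ∎

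## E Proof of Theorem 1

The two models give the same law of $A$. By Lemma 1, they have the same $L$ on $\mathbb C^m$. Put
$$
D=\tilde L_1-L_1,\qquad H=D/L.
$$
The coefficient of $t$ in (4) shows that $h=H$ almost everywhere. At every real $a$, the ratio $L_1/L$ is an average of $g_1$, and $\tilde L_1/L$ is an average of $\tilde g_1$. So $H$ is continuous and bounded on $\mathbb R^m$.

For each integer $k\le r$, take the coefficient of $t^k$ in (4) and multiply by $k!\,L^{k+1}$. This gives
$$
L^k\tilde L_k=\sum_{j=0}^k\binom kj D^jL^{k-j}L_{k-j}.
$$
The identity holds $\rho$-almost everywhere, since $L>0$ makes the law of $A$ equivalent to $\rho$. Both sides are in $\mathcal L_m$. By Lemma 1, it holds on $\mathbb C^m$.

Take $v$ in the dense set of Definition 3, or any $v$ if $r=\infty$. Restrict all the functions to $a=\tau v$. The restriction of $L$ is not identically zero, because $L(0)>0$. So (4) holds, with $H$ in place of $h$, as an identity of meromorphic functions of $\tau$.

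Let $\tau_0$ be a zero of $L(\tau v)$, of order $d$. Then $2d+1\le r$, and every $L_k/L$ and $\tilde L_k/L$ has a pole of order at most $d$ there. By Lemma 2, $H(\tau v)$ has no pole at $\tau_0$. It is therefore entire. By Lemma 1 it is constant, so $H(v)=H(0)$.

By density and continuity, $H$ is constant on $\mathbb R^m$. Thus $\tilde b_1-b_1$ is constant, and (1) gives the result. ∎

## F Proof of Theorem 2

As before, the two models have the same $L$.

*The scale.* The conditional variance and third central moment of $Y$ are $\sigma^2N_2/L^2$ and $\sigma^3N_3/L^3$. With $\lambda=\sigma/\tilde\sigma$, we therefore have
$$
\tilde N_2=\lambda^2N_2,\qquad\tilde N_3=\lambda^3N_3\qquad\text{almost everywhere.}
$$
Hence $\tilde N_2^3N_3^2=N_2^3\tilde N_3^2$ almost everywhere, and by Lemma 1 on all of $\mathbb C^m$.

Let $\Lambda=\tilde N_2/N_2$. On $\mathbb R^m$, Jensen's inequality gives $N_2/L^2\ge\inf(g_2-g_1^2)>0$, while $\tilde N_2/L^2$ is bounded. So $\Lambda$ is continuous and bounded there.

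Restrict to a line satisfying (C). At a zero of $N_2$ we have $N_3\ne0$, so $\Lambda^3=\tilde N_3^2/N_3^2$ is bounded nearby. Thus $\Lambda$ is entire on the line, and constant on it by Lemma 1. These lines share the origin and their directions are dense, so $\Lambda$ is constant on $\mathbb R^m$.

It follows that $\lambda$ is almost everywhere a positive constant. Replace $\tilde\sigma$ by $\lambda\tilde\sigma$ and $\tilde g_k$ by $\tilde g_k/\lambda^k$, which leaves the second model unchanged. Now $\tilde\sigma=\sigma$ almost everywhere. By Lemma 1, $\tilde N_2=N_2$ and $\tilde N_3=N_3$ on $\mathbb C^m$.

*The location.* By (3), both $\tilde L_1^2-L_1^2$ and $\tilde L_1^3-L_1^3$ equal $L$ times an entire function. The same is then true of
$$
L_1^2(\tilde L_1-L_1)=(\tilde L_1^3-L_1^3)-\tilde L_1(\tilde L_1^2-L_1^2).
$$
On a line satisfying (C), $L_1$ does not vanish at any zero of $L$, since otherwise $N_2=N_3=0$ there. So $(\tilde L_1-L_1)/L$ is entire on the line. It is bounded at real points. By Lemma 1 and density, it is constant on $\mathbb R^m$.

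Thus $\tilde b_1-b_1$ is constant. The conclusion follows from
$$
\mathbb E[Y(a)]=\mathbb E[Y\mid A=a]-\sigma(a)\big(b_1(a)-\mathbb E[b_1(A)]\big).
$$

*Genericity.* For each $\zeta\in\mathbb C^m$, the map $u\mapsto L[u](\zeta)$ is real-linear and continuous on $L^1(\pi)$ and on $L^\infty(\pi)$. It is nonzero, because its integrand $e^{\zeta\cdot z-\psi(z)}$ never vanishes. So each of its level sets lies in a closed affine hyperplane.

Fix a countable dense set of directions. On the corresponding complex lines, $L$ has countably many zeros. Outside countably many hyperplanes, $g_1$ satisfies $L_1\ne0$ at all of them.

Fix such a $g_1$ and an admissible $g_2$. Since $N_2(0)>0$, the function $N_2$ has countably many zeros $\zeta$ on these lines. None is a zero of $L$, because $N_2=-L_1^2\ne0$ at the zeros of $L$. So the equation $N_3(\zeta)=0$ prescribes the value of $L[g_3](\zeta)$. Avoiding these countably many level sets gives (C). ∎

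## G Proof of Theorem 3

Work in $\mathbb R[t]/(t^{2s})$. For each class $z$ of positive probability, put
$$
\phi_z(t)=1+\sum_{k=1}^{2s-1}g_k(z)\,\frac{t^k}{k!}.
$$
For a set $T$ of at most $s$ classes, let $E_T$ be the span of $\{\phi_z:z\in T\}$. Define $\tilde E_{\tilde T}$ in the same way for the second model.

For almost every $a$, the series
$$
\sum_kb_k(a)\frac{t^k}{k!}=\sum_zP(Z=z\mid A=a)\,\phi_z(t)
$$
has constant term one and lies in some $E_T$. By (4), its product with $e^{h(a)t}$ lies in some $\tilde E_{\tilde T}$. By Lemma 3, each pair $(T,\tilde T)$ allows finitely many values of $h(a)$. There are countably many pairs. So $h(A)$ lies in a fixed countable set almost surely.

For any $c$, the set $\{h=c,\ \nabla h\ne0\}$ is Lebesgue null by the implicit function theorem. Since $A$ has a density, $\nabla h(A)=0$ almost surely. By the support condition, $\nabla h$ vanishes on a dense subset of $\mathcal A$, and by continuity it vanishes everywhere. As $\mathcal A$ is connected, $h$ equals a constant $c$.

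Then $\tilde b_1=b_1+c$ almost everywhere, so $\mathbb E[\tilde g_1(\tilde Z)]=\mathbb E[g_1(Z)]+c$. Hence $f(a)+\mathbb E[g_1(Z)]=\tilde f(a)+\mathbb E[\tilde g_1(\tilde Z)]$ for every $a$. ∎

## H Proof of Theorem 4

*A general construction.* Suppose there are a function $x:\mathcal A\to[-1,1]$ and bounded functions $u_0=1,u_1,\dots,u_d$ such that
$$
\mathbb E[u_k(Z)\mid A=a]=x(a)^k,\qquad k\le d. \tag{6}
$$
The numerator of the diagonal Padé approximant of the exponential is
$$
P(y)=\sum_{k=0}^dp_ky^k,\qquad p_k=\frac{(2d-k)!\,d!}{(2d)!\,k!\,(d-k)!}.
$$
It satisfies $P(0)=1$ and $e^yP(-y)\equiv P(y)\pmod{y^{2d+1}}$ (Baker and Graves-Morris, 1996). Put $P_z(y)=\sum_kp_ku_k(z)y^k$. By (6), $\mathbb E[P_Z(y)\mid A=a]=P(x(a)y)$.

Consider polynomials of degree at most $2d$ as signed densities on $[-1,1]$. The map to their moments of orders $0,\dots,2d$ is a linear bijection, because its matrix is a positive definite Gram matrix. Let $G(t)=\sinh(t)/t$, the moment generating function of the uniform law on $[-1,1]$.

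In the two models, let $Y(a)$ given $Z=z$ have the polynomial densities whose moment series modulo $t^{2d+1}$ are, respectively,
$$
G(t)\,P_z(\delta t)\qquad\text{and}\qquad e^{\delta x(a)t}\,G(t)\,P_z(-\delta t).
$$
Both have total mass one. As $\delta\to0$, both converge to the constant $1/2$, uniformly on $[-1,1]$ and in $(a,z)$. So they are probability densities for a small $\delta>0$.

The first model is separable of every order with $f=0$. The second is separable of order $2d$ with $\tilde f=\delta x$.

Now average over $Z$ given $A=a$. The two observed conditional densities are polynomials of degree at most $2d$, with moment series
$$
G(t)\,P(\delta x(a)t)\qquad\text{and}\qquad G(t)\,e^{\delta x(a)t}P(-\delta x(a)t).
$$
These agree modulo $t^{2d+1}$, so the densities are equal. It remains to find a smooth nonconstant $x$ satisfying (6) in each case.

*Part 1.* Take $d=1$. Choose $u_1$ with $|u_1|\le1$ that is not $\pi$-almost surely constant, and put $x=L[u_1]/L$. If $x=c$ almost everywhere, then $L[u_1-c]\equiv0$ by Lemma 1. Uniqueness of Laplace transforms would give $u_1=c$, a contradiction.

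*Part 2.* Let $Z=J\cdot(1,\dots,1)$, where
$$
P(J=j)\propto\binom dj e^{mj^2/2},\qquad j=0,\dots,d,
$$
and let $A\mid Z\sim\mathcal N(Z,I)$. Write $T=a_1+\dots+a_m$. Then $L(a)$ is proportional to $(1+e^T)^d$, so the multiplicity is $d$. The posterior of $J$ is binomial, with $d$ trials and success probability $x(a)=e^T/(1+e^T)$. So (6) holds with $u_k=\binom Jk/\binom dk$.

*Part 3.* Here $Z_1\mid A=a\sim\mathcal N(a_1/2,1/2)$. Hence
$$
\mathbb E\big[e^{j^2}\cos(2jZ_1)\mid A=a\big]=\cos(ja_1)
$$
for every integer $j$. Every power of $x(a)=\cos a_1$ is a finite linear combination of these cosines. So (6) holds for every $d$. ∎

## I Proof of Proposition 2

Add a constant to $f$ so that $g_1(K)=0$; this preserves separability. Then $b_1=\sum_{z<K}g_1(z)w_z$, while $b_2$ and $b_3$ are affine in $(w_1,\dots,w_{K-1})$. By (2), $\kappa_3$ is a polynomial in these weights whose cubic part is $2b_1^3$. By assumption the polynomial is unique. So $\beta_z=2g_1(z)^3$, and (1) gives the formula.

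For binary causes, homogenize using $\sum_zw_z=1$. Consider the matrix with rows $a\in\{0,1\}^m$, columns indexed by multisets $\{z_1,z_2,z_3\}$, and entries $\prod_{i=1}^3P(A=a,Z=z_i)$. The condition says that this matrix has full column rank, which requires $2^m\ge\binom{K+2}3$.

Conversely, its minors are polynomials in the assignment parameters, so one example of full rank suffices. We use a device of Allman et al. (2009). Let $p_z$ be the $z$th prime, and give $A_j$ the odds $p_z^{2^{j-1}}$ in class $z$. Then $P(A=a,Z=z)=c_zp_z^{n(a)}$ with $c_z>0$, where $n(a)=\sum_j2^{j-1}a_j$ runs over $0,\dots,2^m-1$.

Up to column scaling, the matrix is a Vandermonde matrix with nodes $p_{z_1}p_{z_2}p_{z_3}$. These are distinct by unique factorization. So the matrix has full column rank whenever $2^m\ge\binom{K+2}3$. ∎
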